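# The Off-Policy TD Error Bound from a Single Transition

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal Difference (TD) learning with linear features can reach a very poor solution when states are sampled off-policy. Kolter showed that if the sampling distribution satisfies a certain linear matrix inequality, then the TD error is within an explicit factor of the best error the features allow. Existing routes to this theorem bound the norms of the transition operator and of its projection. In this paper we prove it from one sampled transition and one application of the Cauchy–Schwarz inequality, with no Schur complement, contraction property, or operator norm. The proof is self-contained, uses only part of the hypothesis, and gives a smaller constant than the original. A separate refinement determines the best possible constant, except when sampling is close to on-policy.

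## 1 Introduction

TD learning estimates the value function of a Markov chain from observed transitions. With linear features and states drawn from the stationary distribution, its solution is nearly as good as the best approximation in the feature span [9]. This can fail under other sampling distributions. Kolter [6] identified a convex set of distributions, described by a linear matrix inequality (LMI), on which a guarantee of the same kind survives.

Several general analyses of the TD solution also bear on this theorem. Yu and Bertsekas [10] and Scherrer [8] write the TD error as a linear operator applied to the best approximation error, and Mou et al. [7] and Amortila et al. [1] study the optimality of the resulting problem-dependent bounds. These formulas give the shortest route to Kolter's theorem that we know of. They shorten only its last stage, however, since one must still estimate the operators in them.

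Here we avoid those estimates by testing the TD equation against a single function. This leaves two scalar terms. The LMI, evaluated at one vector, bounds the first. An entrywise comparison between the distributions of the current and next states bounds the second.

Both devices have precedents. Testing a projected equation against its own error is the idea of Céa's lemma [4], whose connection to TD is discussed in [3, 7]. Entrywise bounds on the next-state distribution appear in [5] and [8, footnote 8], where they are combined with Jensen's inequality to bound an operator norm. Our contribution is to put the two together directly, so that the operator estimates drop out of the proof.

## 2 Preliminaries and Background

Consider a Markov chain on $S=\{1,\dots,n\}$ with transition matrix $P$, rewards $R\in\mathbb R^n$, and discount factor $\gamma\in[0,1)$. Its value function satisfies $V=R+\gamma PV$. Let $d$ be a positive sampling distribution and $\mu$ the stationary distribution, written as row vectors, so that $\mu P=\mu$. Put $D=\operatorname{diag}(d)$ and $D_\mu=\operatorname{diag}(\mu)$.

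Let $\kappa$ be the condition number of $D^{-1/2}D_\mu^{1/2}$. The singular values of this matrix are $\sqrt{\mu(s)/d(s)}$, so¹

$$
\kappa^2=\frac ba,\qquad a=\min_s\frac{d(s)}{\mu(s)},\qquad b=\max_s\frac{d(s)}{\mu(s)}. \tag{1}
$$

All expectations are over one transition, $s\sim d$ and $s'\sim P(s,\cdot)$. Inside an expectation, $f$ means $f(s)$ and $f'$ means $f(s')$. Thus

$$
\mathbf E[fg]=f^TDg,\qquad \mathbf E[fg']=f^TDPg,\qquad \|f\|_D^2=\mathbf E[f^2].
$$

Let $\Phi\in\mathbb R^{n\times k}$ be a feature matrix with independent columns, and let $\Pi_D$ be the $D$-orthogonal projection onto its span. A TD fixed point is a solution $w^\star$ of

$$
\Phi w^\star=\Pi_D(R+\gamma P\Phi w^\star). \tag{2}
$$

Equation (2) says that $\Phi w^\star-R-\gamma P\Phi w^\star$ is orthogonal to the features. By Bellman's equation this residual equals $x-\gamma Px$, where $x=\Phi w^\star-V$ is the error. Hence (2) is equivalent to

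$$
\mathbf E[fx]=\gamma\,\mathbf E[fx']\qquad\text{for all } f\in\operatorname{span}\Phi. \tag{3}
$$

### 2.1 The known bound and its proofs

The result we set out to prove is the following.

**Theorem 1.** *(Kolter [6], Theorem 2) Suppose that*

$$
F=\begin{bmatrix}\Phi^TD\Phi&\Phi^TDP\Phi\\ \Phi^TP^TD\Phi&\Phi^TD\Phi\end{bmatrix}\succeq0. \tag{4}
$$

*Then the TD fixed point satisfies*

$$
\|\Phi w^\star-V\|_D\le\frac{1+\gamma\kappa}{1-\gamma}\,\|\Pi_DV-V\|_D. \tag{5}
$$

For comparison, we recall the four stages of the original proof.

1. A Schur complement converts (4) into non-expansiveness of $\Pi_DP$ on the feature span.
2. A lemma of Tsitsiklis and Van Roy [9], proved by Jensen's inequality, gives $\|P\|_{D_\mu}\le1$.
3. Conjugation by diagonal matrices and submultiplicativity give $\|\Pi_DP\|_D\le\|P\|_D\le\kappa$.
4. The error is split into three terms, which are bounded using stages 1 and 3.

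The shorter route through [1, 10] replaces stage 4 with the identity

$$
\Phi w^\star-\Pi_DV=\gamma(I-\gamma\Pi_DP)^{-1}\Pi_DP(\Pi_DV-V).
$$

It then needs a bound on the inverse over the feature span, together with stages 2 and 3. We use neither this identity nor any of the four stages.

## 3 A two-state example

Before the proof, we give an example showing how large the error can be under (4). Amortila et al. [1] use a similar chain, with two states sharing one feature value, for a lower bound.

**Example 1.** *Fix $\kappa\ge1$ and $\gamma\in[0,1)$. Let $P$ swap two states, and take*

$$
d=\frac{(\kappa^2,\ 1)}{1+\kappa^2},\qquad \Phi=(1,\ 1)^T,\qquad V=(-1,\ \kappa^2)^T,\qquad R=(I-\gamma P)V.
$$

*Then the condition number is $\kappa$, the LMI (4) holds, and*

$$
\frac{\|\Phi w^\star-V\|_D}{\|\Pi_DV-V\|_D}=\sqrt{1+\left(\frac{\gamma(\kappa-\kappa^{-1})}{1-\gamma}\right)^2}. \tag{6}
$$

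*Proof.* The stationary distribution is uniform, so $b/a=\kappa^2$. Every entry of $F$ equals 1, so $F\succeq0$. Direct calculation gives $\mathbf E[V]=0$, $\mathbf E[V^2]=\kappa^2$, and $\mathbf E[V']=\kappa^2-1$. Thus $\Pi_DV=0$, and (3) with $f=1$ gives $w^\star=-\gamma(\kappa^2-1)/(1-\gamma)$. The squared numerator and denominator in (6) are $(w^\star)^2+\kappa^2$ and $\kappa^2$. $\square$

The extra error arises because $V$ is orthogonal to the feature at the current state but correlated with it one step later. The proof below bounds this one correlation.

## 4 A direct proof of the error bound

For $f=\Phi z$, the quadratic form of $F$ at the vector $(z,-z)$ equals $2\mathbf E[f^2]-2\mathbf E[ff']$. So (4) implies

$$
\mathbf E[ff']\le\mathbf E[f^2]\qquad\text{for all } f\in\operatorname{span}\Phi, \tag{7}
$$

and we need nothing else from the LMI.

**Theorem 2.** *If (7) holds, then the TD fixed point exists, is unique, and satisfies*

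$$
\|\Phi w^\star-V\|_D\le\sqrt{1+\left(\frac{\gamma\kappa}{1-\gamma}\right)^2}\;\|\Pi_DV-V\|_D. \tag{8}
$$

This contains Theorem 1, because the factor in (8) is at most $1+\frac{\gamma\kappa}{1-\gamma}\le\frac{1+\gamma\kappa}{1-\gamma}$.

*Proof.* Since $a\mu\le d\le b\mu$, the distribution of $s'$ satisfies, entrywise,

$$
dP\le b\,\mu P=b\,\mu\le\kappa^2d. \tag{9}
$$

Write the error as $x=u+e$, where $u=\Phi w^\star-\Pi_DV$ lies in the feature span and $e=\Pi_DV-V$ is orthogonal to it. By (9), $\mathbf E[(e')^2]\le\kappa^2\|e\|_D^2$. Taking $f=u$ in (3) gives

$$
\|u\|_D^2=\gamma\,\mathbf E[uu']+\gamma\,\mathbf E[ue']\;\le\;\gamma\|u\|_D^2+\gamma\kappa\|u\|_D\|e\|_D, \tag{10}
$$

by (7) for the first term and Cauchy–Schwarz for the second. Hence $\|u\|_D\le\frac{\gamma\kappa}{1-\gamma}\|e\|_D$, and (8) follows from $\|x\|_D^2=\|u\|_D^2+\|e\|_D^2$.

For existence and uniqueness, (3) is a square linear system with matrix $A=\Phi^TD(I-\gamma P)\Phi$. By (7), $z^TAz\ge(1-\gamma)\|\Phi z\|_D^2>0$ for $z\ne0$, so $A$ is invertible. $\square$

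This completes the proof of Kolter's theorem. We do not claim the constant in (8) as new. It can also be deduced from [1, Theorem 4.1] and the operator estimates above, and Kolter credits Scherrer with an improvement of (5) based on [10].

The proof applies even when there is no contraction. In Example 1, change the feature to $f=(1,-\kappa)^T$. Then

$$
\mathbf E[ff']/\mathbf E[f^2]=-\tfrac12(\kappa+\kappa^{-1}),
$$

so (7) holds, and $\Pi_DP$ acts on the span as multiplication by this number. When $\gamma(\kappa+\kappa^{-1})>2$, the projected Bellman operator expands distances, yet Theorem 2 still applies.

### 4.1 The best constant

Nothing in this subsection is needed for Theorem 1. The bound (8) and the example (6) differ only in having $\kappa$ or $\kappa-\kappa^{-1}$. We close this gap by estimating the two terms in (10) jointly, using an inequality in the spirit of those of Kantorovich and Wielandt (see [2]). We are not aware of an earlier statement of the result.

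**Theorem 3.** *If (7) holds and $\gamma(\kappa^2+\kappa^{-2})\ge2$, then (8) holds with $\kappa-\kappa^{-1}$ in place of $\kappa$. Consequently, for these $\gamma$ and $\kappa$, the right side of (6) is the best possible constant in Theorem 1.*

For $\gamma=0.99$, for instance, this covers every $\kappa\ge1.08$.

*Proof.* Put $r=(\kappa+\kappa^{-1})/2$ and $c=(\kappa-\kappa^{-1})/2$, so that $r^2=1+c^2$. The hypothesis reads $\gamma(1+2c^2)\ge1$. It implies $c>0$ and

$$
\frac1c\le\frac{2\gamma c}{1-\gamma}. \tag{11}
$$

Define $h(s)=d(s)/(\sqrt{ab}\,\mu(s))$, which lies in $[\kappa^{-1},\kappa]$. Since $d/h$ is a multiple of $\mu$, stationarity gives $\mathbf E[(g')^2/h]=\mathbf E[g^2/h]$ for every $g$. Therefore, whenever $\|f\|_D=\|g\|_D=1$,

$$
\begin{aligned}
2\,\mathbf E[fg']&\le\mathbf E\big[hf^2+(g')^2/h\big]=\mathbf E\big[hf^2+g^2/h\big]\\
&\le\mathbf E\big[r(f^2+g^2)+c\,|f^2-g^2|\big]\\
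&\le2r+c\,\|f-g\|_D\|f+g\|_D.
\end{aligned} \tag{12}
$$

The second line holds because $hf^2+g^2/h$ is convex in $h$, so its maximum is at $h=\kappa^{\pm1}=r\pm c$. The third is Cauchy–Schwarz.

Now take $u$ and $e$ from the proof of Theorem 2. We may assume $u\ne0$, and then $e\ne0$ by (10). Rescale the rewards so that $\|e\|_D=1$, and write $u=tf$ with $t>0$ and $\|f\|_D=1$. Set $\alpha=\mathbf E[ff']$ and $\beta=\mathbf E[fe']$.

The function $g=(f+ce)/r$ has norm 1 and satisfies $\mathbf E[fg]=1/r$, so $\|f-g\|_D\|f+g\|_D=2c/r$. Thus (12) gives

$$
\alpha+c\beta\le r^2+c^2=1+2c^2.
$$

The equality in (10) says that $t=\gamma(t\alpha+\beta)$. Substituting the bound on $\beta$ yields

$$
(1-\gamma)t\le2\gamma c-\gamma(1-\alpha)\left(t-\frac1c\right).
$$

By (7), $\alpha\le1$. So if $t\ge1/c$, then $t\le2\gamma c/(1-\gamma)$. If $t<1/c$, the same bound follows from (11). Since $\|x\|_D^2=1+t^2$ and $2c=\kappa-\kappa^{-1}$, this proves the inequality. Example 1 attains it while satisfying (4). $\square$

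## 5 Conclusion

Kolter's guarantee for off-policy TD follows from the entrywise inequality (9) and the scalar estimate (10). It requires only that $\mathbf E[ff']\le\mathbf E[f^2]$ on the feature span, and the projected Bellman operator need not contract. The same scalar equation shows that a two-state chain is the exact worst case whenever $\gamma(\kappa^2+\kappa^{-2})\ge2$. In the remaining range Theorem 2 still holds, but we have not determined the best constant.

## Footnotes

¹ If $\mu$ has a zero entry, then $\kappa=\infty$ and (5) has no content, so we take $\mu>0$. The proof of Theorem 2 is unchanged on a countably infinite state space, provided $\kappa<\infty$ and $V$ and the features are square integrable under $d$. In that case $a$ and $b$ are an infimum and a supremum, and (9) makes all the expectations finite.
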